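\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,natbib}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\Pp}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\ind}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\cG}{\mathcal G}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cS}{\mathcal S}
\newcommand{\cF}{\mathcal F}

\title{A First-Passage Proof of the Fixed-Order Null Approximation\\
for High-Dimensional CUSUM Scans}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sparse change in a high-dimensional mean can be detected by adding the $k$
largest squared studentized CUSUM values at each split and maximizing over the
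splits. Yan, Zhuang and Feng (2026) proved that the null law of this scan is
close in Kolmogorov distance to that of a Poisson tangent functional and to that
of the scan for independent Gaussian data, with explicit Gumbel limits for
$k=1$. We give a short proof of their theorem. It counts the $k$-subsets of
coordinates that cross the critical boundary, in place of the clusters of
crossing times. Rotational invariance reduces the crossing probability of a
subset to a one-dimensional problem, which an occupation-time identity solves.
One Gaussian integral controls overlapping subsets, and the Chen--Stein bound
then gives the limit. No mixing or nonlattice condition is needed, and the
dimension may grow exponentially in a power of the sample size.
\end{abstract}

\noindent\textbf{Keywords:} change point; Chen--Stein method; first passage;
$L$-statistic; Ornstein--Uhlenbeck process; Poisson tangent process.

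\section{Introduction}\label{sec:introduction}

When many variables are recorded over time, a change in their mean may involve
only a handful of them, and neither these variables nor the time of the change
is known. A test must search over both. Its calibration requires the null
distribution of a maximum over dependent splits, with a set of leading
coordinates that varies from one split to the next.

The two extreme ways of pooling coordinatewise CUSUM statistics are well
studied. Sums of squares suit dense changes \citep{horvath2012}. Maxima suit
sparse changes and have Gumbel limits \citep{jirak2015,wangfeng2023} in the
tradition of \citet{darling1956}. Between them lies the sum of the $k$ largest
squares, studied for mean testing by \citet{ma2024} and for change-point scans
by \citet{yan2026}. The central fixed-order result of the latter paper, its
Theorem~2.1, approximates the null law of the whole scan by two reference laws.

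The proof in \citet[Sections A.4--A.6]{yan2026} divides time into cells and
declusters the cells in which a crossing occurs. It uses saddlepoint bounds for
conditioned paths, a Girsanov bound on the joint intensity of any number of
clusters, and inclusion--exclusion and tensor-product expansions of the cluster
indicators. Factorial moments of every order are then evaluated through several
nested truncation limits. We know of no other proof. Related results on order
statistics of Gaussian processes treat either a fixed number of processes
\citep{debicki2014,debicki2015} or a fixed window in local time
\citep{brown1977,dombry2011}. Here the number of processes and the window grow
together.

We reprove this theorem in full, and the simplification has three sources.
First, we attach one event to each $k$-subset of coordinates for the entire
scan. For independent coordinates, disjoint subsets give independent events, so
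two moments suffice and time need not be cut into blocks. Secondly, the sum of
squares over a subset is a radial Markov process, and the direction at its first
passage is exactly uniform. This gives the first moment without Pickands-type
constants \citep{pickands1969}. Third, the Gaussian result holds for general
boundaries and for arbitrarily large dimension, so the result for the Poisson
field follows from it by a diagonal argument.

The individual tools are not new. Poisson approximation for events indexed by
subsets goes back to \citet{silverman1978}, and we use the method of
\citet{chen1975} in the form of \citet{arratia1989}. Obtaining a crossing
probability as an expected occupation time divided by a mean clump size is the
idea of \citet{aldous1989}; see also \citet{berman1992}. The removal of
correlations is a smoothed version of the normal comparison argument of
\citet{berman1964}. The convergence of Ornstein--Uhlenbeck extremes to the
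tangent field is due to \citet{brown1977}. The time scale, the boundary
functions, and the use of a strong approximation for the innovations follow
\citet{yan2026}, but none of their lemmas is used. Beyond textbook facts, we
quote two results: the Chen--Stein bound and the approximation of
\citet{kmt1976}.

Section~\ref{sec:fixed} defines the scans, states the results, and explains the
mechanism. Section~\ref{sec:conclusion} comments on the scope of the argument.
Complete proofs are given in the appendix.

\section{Fixed-order statistics}\label{sec:fixed}

\subsection{Model, statistic, and reference laws}

Under the null hypothesis $H_0$ of no change,
\[
 \bm X_i=\bm\mu+\bm\Sigma_p^{1/2}\bm\xi_i\in\R^p,\qquad i=1,\ldots,n,
\]
with $\bm\Sigma_p$ positive definite. Let $\sigma_j^2$ be its diagonal entries
and $\bm R$ the associated correlation matrix. For $1\le r<n$, put $t_r=r/n$,
$v_r=t_r(1-t_r)$, and
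\[
 W_j(r)=\frac1{\sqrt n}\Bigl(\sum_{i\le r}X_{ij}-t_r\sum_{i\le n}X_{ij}\Bigr),
 \qquad
 \widehat\sigma_j^2=\frac1{2(n-1)}\sum_{i<n}(X_{i+1,j}-X_{ij})^2 .
\]
Fix an integer $k\ge1$, and let $Q_k(r)$ be the sum of the $k$ largest of the
values $W_j(r)^2/\widehat\sigma_j^2$. For an integer trimming parameter
$\lambda_n$, set $\cJ_0=\{1,\ldots,n-1\}$ and
$\cJ_{1/2}=\{\lambda_n,\ldots,n-\lambda_n\}$. The scans are
\[
 L_{k,\gamma}=\max_{r\in\cJ_\gamma}v_r^{-2\gamma}Q_k(r),
 \qquad\gamma\in\{0,1/2\}.
\]
Their value on the event that some $\widehat\sigma_j$ vanishes is immaterial.

The first reference, $L^{G,\mathrm{ind}}_{k,\gamma}$, is the same statistic
computed from an $n\times p$ array of independent standard normal variables. For
the second, let $\overline F_0$ and $f_0$ be the tail and the density of
$\chi_1^2$, and define
\[
 p\overline F_0(b_p)=1,\qquad
 a_p=\frac{\overline F_0(b_p)}{f_0(b_p)},\qquad
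 s_r=b_p\log\frac{t_r}{1-t_r}.
\]
The Poisson tangent field consists of the particles $x_\nu+B_\nu(s)-|s|/2$,
$s\in\R$. Here the $x_\nu$ form a Poisson process of intensity $e^{-x}\dd x$,
marked by independent two-sided standard Brownian motions $B_\nu$. With
$\cS_k(s)$ the sum of the $k$ highest particles at time $s$, put
\[
 \mathcal L^P_{k,\gamma}
 =\max_{r\in\cJ_\gamma}v_r^{1-2\gamma}\{kb_p+a_p\cS_k(s_r)\}.
\]

\subsection{Assumptions and null distribution}

Write $\ell=\log(np)$ and $T_n=2\log\{(n-\lambda_n)/\lambda_n\}$.

\begin{assumption}[Innovations]\label{ass:icm}
The $\xi_{ij}$, $i,j\ge1$, are i.i.d.\ with mean zero and variance one, and
$\E e^{c|\xi_{11}|}<\infty$ for some $c>0$.
\end{assumption}

\begin{assumption}[Correlations]\label{ass:cross}
There are constants $\bar\rho<1$ and $C_R<\infty$ with
$\max_{i\ne j}|R_{ij}|\le\bar\rho$ and $\sum_{i,j}R_{ij}^2\le C_Rp$.
\end{assumption}

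\begin{assumption}[Growth]\label{ass:dimension}
As $n,p\to\infty$,
\[
 \frac{\ell^7}{\lambda_n}\to0,\qquad
 \frac{\lambda_n\ell}{n}\to0,\qquad
 \frac{\log(T_n\vee e)}{\log p}\to0 .
\]
\end{assumption}

These conditions are implied by Assumptions~2.1--2.3 of \citet{yan2026}. Their
first assumption contains ours. Their bounds
$c_R\le\lambda_{\min}(\bm R)\le\lambda_{\max}(\bm R)\le C_R$ give
Assumption~\ref{ass:cross} with $\bar\rho=1-c_R$. They impose the last limit in
Assumption~\ref{ass:dimension} directly, and their vanishing remainder
$\mathfrak r_{n,p}$ includes the terms $(\ell^7/\lambda_n)^{1/6}$ and
$\lambda_n\ell^2/n$. We do not need their nonlattice condition, their mixing
condition, or their restriction $\sqrt p=o(\lambda_n)$. For instance,
$p=\lceil\exp(n^{1/9})\rceil$ with $\lambda_n=\lceil n^{5/6}\rceil$ is allowed.

Let $G$ have distribution function $\exp(-e^{-x})$. Define
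$V_0=\sqrt{8\pi b_p/k}$, $V_{1/2}=b_pT_n$, and
\[
 d_{k,\gamma}=\log V_\gamma+(k-1)\log\log V_\gamma-\log\bigl[2\{(k-1)!\}^2\bigr].
\]

\begin{theorem}[Common Gumbel limit]\label{thm:gumbel}
Let $H_0$ and Assumptions~\ref{ass:icm}--\ref{ass:dimension} hold, and fix
$k\ge1$ and $\gamma\in\{0,1/2\}$. If $L$ is any one of $L_{k,\gamma}$,
$L^{G,\mathrm{ind}}_{k,\gamma}$ and $\mathcal L^P_{k,\gamma}$, then
\[
 \tfrac12\bigl(4^{1-2\gamma}L-kb_p\bigr)-d_{k,\gamma}\Rightarrow G .
\]
\end{theorem}

An equivalent limit appears inside the proof in \citet{yan2026}, under their
stronger assumptions. It yields all the conclusions of their Theorem~2.1.

\begin{theorem}[Approximation by the two reference laws]\label{thm:null}
Under the conditions of Theorem~\ref{thm:gumbel},
\[
 \sup_x\bigl|\Pp(L_{k,\gamma}\le x)-\Pp(\mathcal L^P_{k,\gamma}\le x)\bigr|
 +\sup_x\bigl|\Pp(L_{k,\gamma}\le x)-\Pp(L^{G,\mathrm{ind}}_{k,\gamma}\le x)\bigr|
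 \longrightarrow0 .
\]
Moreover, with $N=pT_n$, $A(x)=\sqrt{2\log x}$ and
$D(x)=2\log x+\frac12\log\log x-\frac12\log\pi$,
\[
 2L_{1,0}-\log(2p)\Rightarrow G,\qquad
 A(N)\sqrt{L_{1,1/2}}-D(N)\Rightarrow G .
\]
\end{theorem}

The centering can be read off as follows. On the time scale $s$, a centered and
halved squared coordinate near its extreme level moves like $B(s)-s/2$, and such
heights have intensity $e^{-x}\dd x$. The expected number of $k$-subsets with
nonnegative heights and total above a large level $y$ is therefore about
$y^{k-1}e^{-y}/\{k!(k-1)!\}$. After reaching $y$, the total moves like
$\sqrt kB(s)-ks/2$ and spends mean time $2/k$ above $y$. Subsets thus reach the
level at rate
\[
 \frac{y^{k-1}e^{-y}}{2\{(k-1)!\}^2},
\]
and $d_{k,\gamma}$ is the level at which this rate is asymptotic to
$1/V_\gamma$. In a typical crossing all $k$ heights are of order $y$, so a
second subset that overlaps the first rarely crosses as well.
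Lemma~\ref{lem:first} and Proposition~\ref{prop:poisson} make these two
statements precise.

\section{Conclusion}\label{sec:conclusion}

The fixed-order null theorem rests on a first and a second moment calculation
for subsets of coordinates. Correlation, discreteness of the splits,
non-Gaussian innovations, and the Poisson reference each require one further
short lemma. We have not sought rates of convergence. The results of
\citet{yan2026} on proportional orders, calibration, combination, and
localization are separate statements and are not reproved here.

\appendix
\section*{Appendix}

Section~\ref{app:ou} records three estimates for Ornstein--Uhlenbeck processes.
Sections~\ref{app:first} and~\ref{app:poisson} contain the core argument, for
independent coordinates in continuous time. Section~\ref{app:transfer} extends
it to grids, correlated coordinates, and the tangent field.
Section~\ref{app:coupling} links the data to the Gaussian model, and
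Section~\ref{app:main} deduces the theorems.

\section{Proofs}
\numberwithin{equation}{section}

We write $b=b_p$. Constants $C$ may depend on $k$ and on the constants in the
assumptions, and inequalities are asserted for large $p$.

\subsection{Ornstein--Uhlenbeck estimates and admissible boundaries}\label{app:ou}

Let $\bm U=(U_1,\ldots,U_p)$ be the continuous centered Gaussian process with
\[
 \E U_i(s)U_j(t)=R_{ij}e^{-|s-t|/(2b)},
\]
and let $(\cF_s)$ be its filtration. For $J\subset\{1,\ldots,p\}$, write
$\bm U_J=(U_j)_{j\in J}$ and
\[
 Y_j=\frac{U_j^2-b}2,\qquad Y_J=\sum_{j\in J}Y_j,\qquad
 S_k=\max_{|J|=k}Y_J,\qquad S_k^+=\max_{|J|\le k}Y_J,
\]
with $Y_\emptyset=0$. Thus $S_k^+$ is the sum of the $k$ largest positive parts
of the $Y_j$, and a set attaining it has no negative entry. Define $\cS_k^+$ in
the same way from the tangent field.

Mills' inequalities give
\begin{equation}\label{eq:mills}
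 \frac{2b}{b+1}\le a_p\le2,\qquad
 \frac b2+\frac12\log(2\pi b)=\log(2p)+o(1),\qquad b\sim2\log p .
\end{equation}
The density $g(x)=2f_0(b+2x)$ of $Y_j(s)$ satisfies
$pg(x)=(2/a_p)(1+2x/b)^{-1/2}e^{-x}$. Hence
\begin{equation}\label{eq:density}
 pg(x)\le2e^{-x}\quad(x\ge0),\qquad
 pg(x)\sim e^{-x}\quad\text{uniformly for }|x|=o(b).
\end{equation}
For independent coordinates, $1\le|J|=m\le k$, $x\ge1$ and $c\in\{0,1/2\}$,
integration over the simplex gives, at any fixed time,
\begin{equation}\label{eq:simplex}
 p^m\,\E\Bigl[e^{cY_J};\,Y_J\ge x,\ \min_{j\in J}Y_j\ge0\Bigr]
 \le C\int_x^\infty t^{m-1}e^{-(1-c)t}\dd t\le Cx^{m-1}e^{-(1-c)x}.
\end{equation}

\begin{lemma}\label{lem:ou}
Let $1\le|J|=m\le k$, and suppose that the coordinates in $J$ are independent,
which is no restriction if $m=1$. For a stopping time $\tau$, the following hold
conditionally on $\cF_\tau$, on the event $\{\tau<\infty\}$.
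\begin{enumerate}
\item[(i)] If $|Y_J(\tau)|\le\epsilon b$ for a deterministic $\epsilon\to0$, the
finite-dimensional laws of $Y_J(\tau+t)-Y_J(\tau)$, $t\ge0$, converge to those
of $\sqrt mB(t)-mt/2$, uniformly in $\bm U_J(\tau)$.
\item[(ii)] If $Y_J(\tau)\le b$ and $\delta\le1$, then
$\E\sup_{0\le t\le\delta}|Y_J(\tau+t)-Y_J(\tau)|\le C\sqrt\delta$.
\item[(iii)] If $Y_J(\tau)\ge0$ and $t\ge0$, then
$\E e^{Y_J(\tau+t)/2}\le2^{m/2}e^{Y_J(\tau)/2}e^{-(t\wedge b)/10}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\bm x=\bm U_J(\tau)$, so that $\|\bm x\|^2=mb+2Y_J(\tau)$, and put
$\beta_t=b(e^{t/b}-1)$. By the strong Markov property,
$\bm U_J(\tau+t)=e^{-t/(2b)}\{\bm x+b^{-1/2}\bm B(\beta_t)\}$, where $\bm B$ is
a standard Brownian motion in $\R^m$ independent of $\cF_\tau$. Squaring gives
\[
 Y_J(\tau+t)-Y_J(\tau)
 =-\frac{1-e^{-t/b}}2\|\bm x\|^2
 +e^{-t/b}\Bigl\{\frac{\bm x^\top\bm B(\beta_t)}{\sqrt b}
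 +\frac{\|\bm B(\beta_t)\|^2}{2b}\Bigr\}.
\]
Part (i) follows from $\|\bm x\|^2/b\to m$ and $\beta_t\to t$. Part (ii) follows
from $\|\bm x\|^2\le(m+2)b$, $\beta_\delta\le2\delta$, and Doob's inequality.
For (iii), $\bm U_J(\tau+t)$ is normal with mean $\rho\bm x$ and covariance
$(1-\rho^2)\bm I$, where $\rho^2=e^{-t/b}$. Therefore
\[
 \E e^{\|\bm U_J(\tau+t)\|^2/4}
 =\Bigl(\frac2{1+\rho^2}\Bigr)^{m/2}
 \exp\Bigl\{\frac{\|\bm x\|^2}4\Bigl(1-\tanh\frac t{2b}\Bigr)\Bigr\}.
\]
Now use $\|\bm x\|^2\ge b$ and $(b/4)\tanh\{t/(2b)\}\ge(t\wedge b)/10$.
\end{proof}

Consider a sequence of problems along which $p\to\infty$. Each has an interval
$I=[s_-,s_+]$, a finite grid $\cG\subset I$ containing both endpoints, and a
Lipschitz boundary $y:I\to\R$. Put
\[
 u=\min_Iy,\qquad
 \Lambda_m=\frac1{2\{(m-1)!\}^2}\int_Iy(s)^{m-1}e^{-y(s)}\dd s .
\]
The sequence is \emph{admissible of order $k$ with limit} $\theta\in[0,\infty)$
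if
\begin{equation}\label{eq:admissible}
 u\to\infty,\quad \max_Iy+\log(1+|I|)=o(b),\quad
 \operatorname{Lip}(y)\to0,\quad\operatorname{mesh}(\cG)\to0,\quad
 \Lambda_k\to\theta .
\end{equation}
In that case $y+z$ is admissible with limit $\theta e^{-z}$ for each fixed $z$.
Also $\Lambda_m\le C\Lambda_k/u\to0$ for $1\le m<k$, so the sequence is
admissible of each lower order with limit zero. In
Sections~\ref{app:first}--\ref{app:transfer}, \eqref{eq:admissible} is assumed
wherever $y$ appears.

Extend $y$ to $I^+=[s_-,s_++u]$ by the constant $y(s_+)$. For $m\le k$ this adds
at most $u^me^{-u}=o(1)$ to $\int y^{m-1}e^{-y}$. With
$\epsilon=\max\{\operatorname{Lip}(y),\max y/b\}\to0$, we have
$|y(s+t)-y(s)|\le\epsilon(t\wedge b)$ for $t\ge0$. Since $y\ge1$, it follows
that for $1\le m\le k$,
\begin{equation}\label{eq:slow}
 \Bigl\{\frac{y(s+t)}{y(s)}\Bigr\}^{m-1}e^{\{y(s)-y(s+t)\}/2}\,
 e^{-(t\wedge b)/10}\le\kappa(t):=e^{-t/20}+e^{-b/20}.
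\end{equation}
The second term of $\kappa$ is negligible on $I^+$, because
$|I^+|e^{-b/20}\to0$ by \eqref{eq:admissible}.

\subsection{First passage of a single subset}\label{app:first}

With $\inf\emptyset=\infty$, define
\[
 \tau_J=\inf\{s\in I:Y_J(s)\ge y(s)\},\qquad
 E_J(h)=\Bigl\{s_-<\tau_J<\infty,\ \min_{j\in J}Y_j(\tau_J)\ge h\Bigr\}.
\]

\begin{lemma}\label{lem:first}
If $\bm R=\bm I$, $1\le|J|=m\le k$ and $0\le h=o(u)$, then
$\binom pm\Pp\{E_J(h)\}=\Lambda_m+o(1)$.
\end{lemma}

\begin{proof}
Write $\tau=\tau_J$, and let $f$ be the density of $Y_J(s)$. As
$2Y_J(s)+mb$ is $\chi_m^2$, we have
$f(x)=f(0)\{1+2x/(mb)\}^{m/2-1}e^{-x}$. Hence, uniformly for $0\le x\le\max y$,
\begin{equation}\label{eq:radial}
 f(x)\sim\Pp(Y_J>x)\sim f(0)e^{-x},\qquad
 \E\bigl[e^{(Y_J-x)/2};\,Y_J\ge x\bigr]\le Cf(0)e^{-x}.
\end{equation}

\emph{The direction.} A fixed rotation of $\R^m$ changes neither the law of the
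process $\bm U_J$ nor the value of $\tau$. Given $\tau=s\in(s_-,s_+]$, the
vector $\bm U_J(\tau)$ is therefore uniform on the sphere $\{Y_J=y(s)\}$. This
is also the law of a standard normal vector conditioned to lie on that sphere.
With $y=y(s)$ and $x_m=y-\sum_{j<m}x_j$, \eqref{eq:density} and
\eqref{eq:radial} give, uniformly in $s$,
\[
 \Pp\{E_J(h)\mid\tau=s\}
 =\frac1{f(y)}\int_{x_1,\ldots,x_m\ge h}\prod_{j=1}^mg(x_j)\dd x_1\cdots\dd x_{m-1}
 \sim\frac{(y-mh)^{m-1}}{p^m(m-1)!\,f(0)} .
\]
For $m=1$ the integral is read as $g(y)$. Since $h=o(u)$,
\begin{equation}\label{eq:direction}
 \binom pm\Pp\{E_J(h)\}=\frac{\{1+o(1)\}\,\Theta}{m!\,(m-1)!},\qquad
 \Theta=\frac{\E[y(\tau)^{m-1};\,s_-<\tau<\infty]}{f(0)} .
\end{equation}

\emph{The radius.} For $K=I$ or $K=I^+$, consider the weighted occupation time
\[
 \zeta(K)=\int_Ky(s)^{m-1}\ind\{Y_J(s)>y(s)\}\dd s .
\]
By \eqref{eq:radial}, both choices satisfy
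$\E\zeta(K)/f(0)=\int_Iy^{m-1}e^{-y}+o(1)$. No time is spent above $y$ before
$\tau$, so
\begin{equation}\label{eq:sandwich}
 \E\zeta(I)\le\E[\zeta(I^+);\,\tau<\infty]\le\E\zeta(I^+).
\end{equation}
We evaluate the middle term by conditioning at $\tau$. Markov's inequality,
Lemma~\ref{lem:ou}(iii) and \eqref{eq:slow} give
\begin{equation}\label{eq:dominate}
 y(\tau+t)^{m-1}\Pp\{Y_J(\tau+t)>y(\tau+t)\mid\cF_\tau\}
 \le Cy(\tau)^{m-1}e^{\{Y_J(\tau)-y(\tau)\}/2}\kappa(t).
\end{equation}
By \eqref{eq:radial}, the event $\{\tau=s_-\}$ thus contributes at most
$Cf(0)y(s_-)^{m-1}e^{-y(s_-)}=o\{f(0)\}$. On $\{s_-<\tau<\infty\}$ we have
$Y_J(\tau)=y(\tau)$. There, by Lemma~\ref{lem:ou}(i), the left side of
\eqref{eq:dominate} divided by $y(\tau)^{m-1}$ converges to
$\Pp(Z>\sqrt{mt}/2)$ for each $t>0$, uniformly in $\tau$, where $Z$ is standard
normal. The interval $I^+$ extends at least $u\to\infty$ beyond $\tau$, and
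\eqref{eq:dominate} supplies domination. Hence, uniformly on this event,
\[
 \frac{\E\{\zeta(I^+)\mid\cF_\tau\}}{y(\tau)^{m-1}}
 \longrightarrow\int_0^\infty\Pp(Z>\sqrt{mt}/2)\dd t
 =\frac4m\,\E[Z^2;Z>0]=\frac2m .
\]
Now \eqref{eq:sandwich} gives $\Theta=(m/2)\int_Iy^{m-1}e^{-y}+o(1)$. Insert
this in \eqref{eq:direction}.
\end{proof}

\subsection{Poisson approximation over subsets}\label{app:poisson}

We use the following case of \citet[Theorem~1]{arratia1989}. Let $(F_\alpha)$ be
finitely many events. Suppose that each $\alpha$ has a neighborhood
$\mathcal B_\alpha\ni\alpha$ such that $F_\alpha$ is independent of the family
$(F_\beta)_{\beta\notin\mathcal B_\alpha}$. Then
\begin{equation}\label{eq:chenstein}
 \Bigl|\Pp\Bigl(\bigcap_\alpha F_\alpha^c\Bigr)-e^{-\sum_\alpha\Pp(F_\alpha)}\Bigr|
 \le\sum_\alpha\sum_{\beta\in\mathcal B_\alpha}\Pp(F_\alpha)\Pp(F_\beta)
 +\sum_\alpha\sum_{\beta\in\mathcal B_\alpha\setminus\{\alpha\}}
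 \Pp(F_\alpha\cap F_\beta).
\end{equation}
For $K\subset I$, write $M(K)=\sup_{s\in K}\{S_k^+(s)-y(s)\}$.

\begin{proposition}\label{prop:poisson}
If $\bm R=\bm I$, then $\Pp\{M(I)\le z\}\to\exp(-\theta e^{-z})$ for every
$z\in\R$.
\end{proposition}

\begin{proof}
It is enough to prove $\Pp\{M(I)\ge0\}\to1-e^{-\theta}$. We may then replace $y$
by $y+z$ and use the continuity of the limit in $z$.

\emph{Reduction to subsets.} Let $\tau$ be the first time in $I$ at which
$S_k^+\ge y$. By \eqref{eq:simplex} with $c=0$, $\Pp(\tau=s_-)\to0$. If
$s_-<\tau<\infty$, take a set $J$ attaining $S_k^+(\tau)$. It is nonempty, its
entries at $\tau$ are nonnegative, and $Y_J\le S_k^+<y$ before $\tau$. Thus
$\tau_J=\tau$ and $E_J(0)$ occurs. Conversely, each $E_J(0)$ with $|J|\le k$
implies $M(I)\ge0$. By Lemma~\ref{lem:first}, the sets with $|J|<k$ have total
probability at most $\sum_{m<k}\Lambda_m+o(1)=o(1)$.

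For $|J|=k$, put $h=\sqrt u$ and
\[
 F_J=E_J(h+1)\cap\Bigl\{\max_{j\in J}\sup_{0\le t\le1/u}
 |Y_j(\tau_J+t)-Y_j(\tau_J)|\le\frac1{2k}\Bigr\}.
\]
On $E_J(h+1)$ each $Y_j(\tau_J)$, $j\in J$, lies in $[0,b]$. By
Lemma~\ref{lem:ou}(ii), the second event then has conditional probability at
least $1-C/\sqrt u$. Lemma~\ref{lem:first} shows that $\sum_J\Pp(F_J)$ and
$\sum_J\Pp\{E_J(0)\}$ both tend to $\theta$. Since $F_J\subset E_J(0)$,
\[
 \Pp\{M(I)\ge0\}=\Pp\Bigl(\bigcup_{|J|=k}F_J\Bigr)+o(1).
\]
Each $F_J$ depends only on $\bm U_J$, so \eqref{eq:chenstein} applies with
$\mathcal B_J=\{J':J'\cap J\ne\emptyset\}$. A neighborhood contains at most a
fraction $k^2/p$ of the $k$-subsets, so the first sum in \eqref{eq:chenstein} is
$O(1/p)$. It remains to bound the second.

\emph{Overlapping subsets.} On $F_J$, the event
\[
 A_J(s)=\Bigl\{Y_J(s)\ge y(s)-1,\ \min_{j\in J}Y_j(s)\ge h\Bigr\}
\]
holds for all $s\in[\tau_J,\tau_J+1/u]$. Therefore
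\begin{equation}\label{eq:occupation}
 \ind_{F_J}\le u\int_{I^+}\ind_{A_J(s)}\dd s .
\end{equation}
Let $J\ne J'$ overlap, and put $K=J\cap J'$ and $i=|J'\setminus J|\ge1$. For
$t\ge0$,
\[
 \ind_{A_{J'}(s+t)}\le e^{\{1-y(s+t)\}/2}\,e^{Y_K(s+t)/2}
 \prod_{j\in J'\setminus J}e^{Y_j(s+t)/2}\,\ind\{Y_j(s+t)\ge h\}.
\]
The $i$ factors in the product are independent of one another and of $\bm U_J$.
By \eqref{eq:density}, each has mean at most $4e^{-h/2}/p$. On $A_J(s)$ we have
$0\le Y_K(s)\le Y_J(s)$, so Lemma~\ref{lem:ou}(iii) and \eqref{eq:simplex} give
\[
 \E\bigl[e^{Y_K(s+t)/2};A_J(s)\bigr]
 \le Ce^{-(t\wedge b)/10}\,\E\bigl[e^{Y_J(s)/2};A_J(s)\bigr]
 \le Cp^{-k}e^{-(t\wedge b)/10}y(s)^{k-1}e^{-y(s)/2}.
\]
Multiplying these bounds and using \eqref{eq:slow} with $m=1$, we obtain
\[
 \Pp\{A_J(s)\cap A_{J'}(s+t)\}
 \le Cp^{-k-i}e^{-h/2}\,y(s)^{k-1}e^{-y(s)}\kappa(t).
\]
For each $i$ there are at most $Cp^{k+i}$ ordered pairs $(J,J')$. By
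\eqref{eq:occupation} and the symmetry between $J$ and $J'$, the second sum in
\eqref{eq:chenstein} is at most
\[
 Cu^2e^{-h/2}\int_{I^+}y(s)^{k-1}e^{-y(s)}\dd s\int_0^{|I^+|}\kappa(t)\dd t
 =O\bigl(u^2e^{-\sqrt u/2}\bigr)\longrightarrow0 . \qedhere
\]
\end{proof}

\subsection{Grids, correlated coordinates, and the tangent field}\label{app:transfer}

\begin{lemma}\label{lem:grid}
For any $\bm R$ and fixed $z\in\R$ and $\eta>0$,
$\Pp\{M(I)\ge z,\ M(\cG)<z-\eta\}\to0$.
\end{lemma}

\begin{proof}
Let $\tau$ be the first time in $I$ at which $S_k^+\ge y+z$. If $\tau=s_-$, then
$M(\cG)\ge z$. If $s_-<\tau<\infty$, choose an $\cF_\tau$-measurable set $J$
attaining $S_k^+(\tau)=y(\tau)+z$. Its entries lie in $[0,b]$. There is a grid
point in $[\tau,\tau+\delta]$, where $\delta=\operatorname{mesh}(\cG)$. Apply
Lemma~\ref{lem:ou}(ii) to each $j\in J$ separately. The conditional probability
that $Y_J-y$ has fallen by more than $\eta$ at this grid point is at most
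$C\sqrt\delta/\eta\to0$.
\end{proof}

\begin{lemma}\label{lem:comparison}
Let $\bm R$ satisfy Assumption~\ref{ass:cross}, and let $|\cG|=p^{o(1)}$. For
fixed $z\in\R$ and $\eta>0$,
\[
 \Pp_{\bm R}\{M(\cG)\le z-\eta\}\le\Pp_{\bm I}\{M(\cG)\le z+\eta\}+o(1),
\]
and the same holds with the correlation matrices $\bm R$ and $\bm I$ exchanged.
\end{lemma}

\begin{proof}
Regard $M(\cG)$ as a function $M(\bm x)$ of the array $x_\alpha=U_j(s)$, where
$\alpha=(j,s)$. Let $\bm\chi$ have independent entries with density
$b\varphi(b\,\cdot)$, where $\varphi$ is a fixed smooth density supported in
$[-1,1]$. Put $F(\bm x)=\Pp\{M(\bm x+\bm\chi)\le z\}$.

If $M(\bm x)\le z$, then every $x_\alpha^2\le2b$. Moving each entry by at most
$1/b$ then changes $M$ by at most $2k/\sqrt b<\eta$. Thus
\[
 \ind\{M\le z-\eta\}\le F\le\ind\{M\le z+\eta\}.
\]
Moreover, $F$ is smooth and $|\partial_\alpha\partial_\beta F|\le Cb^2$. Since
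$M$ depends on $x_\alpha$ only through $\max(x_\alpha^2,b)$, the derivative
$\partial_\alpha\partial_\beta F$ vanishes unless
$\min(x_\alpha^2,x_\beta^2)\ge b-1$.

Let $\bm x^1$ and $\bm x^0$ be independent arrays with the laws given by $\bm R$
and $\bm I$, and put $\bm x^\omega=\sqrt\omega\,\bm x^1+\sqrt{1-\omega}\,\bm x^0$.
Gaussian integration by parts gives
\[
 \E F(\bm x^1)-\E F(\bm x^0)
 =\frac12\sum_{i\ne j}\sum_{s,t\in\cG}R_{ij}e^{-|s-t|/(2b)}
 \int_0^1\E\,\partial_{(i,s)}\partial_{(j,t)}F(\bm x^\omega)\dd\omega .
\]
The entries $(i,s)$ and $(j,t)$ of $\bm x^\omega$ are standard normal with
absolute correlation at most $|R_{ij}|$. The Gaussian tail bound for their four
signed sums shows that both squares reach $b-1$ with probability at most
$4\exp\{-(b-1)/(1+|R_{ij}|)\}$. By Assumption~\ref{ass:cross}, at most $16C_Rp$
pairs have $|R_{ij}|>1/4$, and $\sum_{i,j}|R_{ij}|\le C_R^{1/2}p^{3/2}$. Since
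$b\sim2\log p$,
\[
 |\E F(\bm x^1)-\E F(\bm x^0)|
 \le p^{o(1)}\bigl\{p^{1-2/(1+\bar\rho)}+p^{3/2-8/5}\bigr\}\longrightarrow0 .
 \qedhere
\]
\end{proof}

The next lemma is a finite-dimensional variant of the limit theorem of
\citet{brown1977}; see also \citet{dombry2011}. In it the grid does not vary
with $p$.

\begin{lemma}\label{lem:tangent}
Let $\bm R=\bm I$, and fix a finite set $\cG\subset\R$. Then
$(S_k^+(s))_{s\in\cG}\Rightarrow(\cS_k^+(s))_{s\in\cG}$ as $p\to\infty$.
\end{lemma}

\begin{proof}
Consider vectors $(x_s)$ indexed by $\cG\cup\{0\}$. Let $\mu_p$ be $p$ times the
law of $(Y_1(s))$, and let $\mu$ be the intensity measure of the tangent
particles. The process $U_1$ is reversible, and its past and future are
independent given $U_1(0)$. By \eqref{eq:density} and Lemma~\ref{lem:ou}(i),
$\mu_p$ converges weakly to $\mu$ on $\{|x_0|\le c\}$ for every fixed $c$. For
each $s$ we have $\mu(x_s=0)=0$ and
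\[
 \mu_p(x_s>0)=1=\E e^{B(s)-|s|/2}=\mu(x_s>0).
\]
By subtraction, $\mu_p(x_s>0,|x_0|>c)\to\mu(x_s>0,|x_0|>c)$, and this limit
tends to zero as $c\to\infty$. Hence the restrictions of $\mu_p$ to
$E=\{\max_{s\in\cG}x_s>0\}$ converge weakly to the finite restriction of $\mu$.

The number of coordinates falling in $E$ is binomial, and it converges to a
Poisson variable of mean $\mu(E)$. Given this number, those coordinates are
independent with law $\mu_p(\cdot\cap E)/\mu_p(E)$, which converges weakly to
$\mu(\cdot\cap E)/\mu(E)$. Finally, $(S_k^+(s))_{s\in\cG}$ is a continuous
function of those coordinates alone.
\end{proof}

\begin{proposition}\label{prop:general}
Let $S=S_k$ with $\bm R$ satisfying Assumption~\ref{ass:cross}, or let
$S=\cS_k$. For every $z\in\R$,
\[
 \Pp\Bigl[\max_{s\in\cG}\{S(s)-y(s)\}\le z\Bigr]\longrightarrow\exp(-\theta e^{-z}).
\]
\end{proposition}

\begin{proof}
We first treat $S_k^+$ and $\cS_k^+$. The limit is continuous in $z$, so the
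shifts by $\eta$ in Lemmas~\ref{lem:grid} and~\ref{lem:comparison} do not affect
it. Let $\cG'$ be an equally spaced grid in $I$, containing the endpoints, with
mesh at most $1/b$ and at most $2+b|I|=p^{o(1)}$ points. The limit holds for
$M(I)$ under $\bm I$ by Proposition~\ref{prop:poisson}. It passes to $M(\cG')$
under $\bm I$ by Lemma~\ref{lem:grid}, and to $M(\cG')$ under $\bm R$ by
Lemma~\ref{lem:comparison}. Two more uses of Lemma~\ref{lem:grid} carry it to
$M(I)$ and then to $M(\cG)$ under $\bm R$.

For the tangent field, fix one term $(p,I,\cG,y)$ of the sequence. By
Lemma~\ref{lem:tangent}, there is $p'\ge p$ such that $M(\cG)$, computed from
$p'$ independent coordinates with $b_{p'}$ in place of $b$, is within L\'evy
distance $1/p$ of $\max_{\cG}(\cS_k^+-y)$. Since $b_{p'}\ge b_p$, the new
sequence $(p',I,\cG,y)$ still satisfies \eqref{eq:admissible}, with the same
$\theta$. The limit just proved therefore holds for $\cS_k^+$.

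To remove the positive parts, note that $S_k\le S_k^+$, and that
$S_k^+(s)=S_{k-1}^+(s)$ whenever $S_k(s)\ne S_k^+(s)$. The events
$\{\max_\cG(S_k-y)\le z\}$ and $\{M(\cG)\le z\}$ can thus differ only if
$\max_\cG(S_{k-1}^+-y)>z$. For $k\ge2$ this has vanishing probability, by the
case of order $k-1$ with limit zero. For $k=1$ it is eventually impossible,
since $S_0^+=0$. The same argument applies to $\cS_k$.
\end{proof}

\subsection{Gaussian coupling of the studentized CUSUMs}\label{app:coupling}

Under Assumption~\ref{ass:icm}, \citet[Theorem~1]{kmt1976} construct a sequence
with the law of $(\xi_{i1})_{i\ge1}$ together with independent standard normal
variables $(\xi_{i1}^G)_{i\ge1}$ such that, for all $n$ and $x>0$,
\begin{equation}\label{eq:kmt}
 \Pp\Bigl\{\max_{r\le n}\Bigl|\sum_{i\le r}(\xi_{i1}-\xi^G_{i1})\Bigr|
 >C\log n+x\Bigr\}\le Ce^{-cx}.
\end{equation}
The constants $C,c>0$ depend only on the law of $\xi_{11}$.

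\begin{lemma}\label{lem:coupling}
Under the conditions of Theorem~\ref{thm:gumbel}, the data and the variables
$U_j(s_r)$ can be defined on one space so that $\max_{j,r}U_j(s_r)^2=O_\Pp(\ell)$
and
\[
 L_{k,\gamma}=\max_{r\in\cJ_\gamma}v_r^{1-2\gamma}\{kb+2S_k(s_r)\}+o_\Pp(1).
\]
\end{lemma}

\begin{proof}
We use two moment bounds. For independent centered variables, symmetrization and
the inequalities of Khintchine and Minkowski give
\begin{equation}\label{eq:moment}
 \Bigl\|\sum_i\zeta_i\Bigr\|_\ell
 \le2\sqrt\ell\,\Bigl(\sum_i\|\zeta_i\|_\ell^2\Bigr)^{1/2}.
\end{equation}
Also, the maximum of at most $np=e^\ell$ absolute values has $L^\ell$ norm at
most $e$ times the largest individual norm.

Put $\bm A=\operatorname{diag}(\sigma_j^{-1})\bm\Sigma_p^{1/2}$. Its rows have
unit length, and $\bm A\bm A^\top=\bm R$. Apply \eqref{eq:kmt} independently to
each column $v$ of innovations. The differences
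$\Delta_v(r)=\sum_{i\le r}(\xi_{iv}-\xi_{iv}^G)$ are centered and independent
over $v$, and $\|\Delta_v(r)\|_\ell\le C\ell$. Let $W_j^G(r)$ be the CUSUM of
the vectors $\bm A\bm\xi_i^G$. By \eqref{eq:moment},
\[
 \max_{j,r}\Bigl|\frac{W_j(r)}{\sigma_j}-W_j^G(r)\Bigr|
 \le\frac2{\sqrt n}\max_{j\le p,\,r\le n}\Bigl|\sum_vA_{jv}\Delta_v(r)\Bigr|
 =O_\Pp\Bigl(\frac{\ell^{3/2}}{\sqrt n}\Bigr).
\]
For $r\le r'$, the covariance of $W_i^G(r)/\sqrt{v_r}$ and
$W_j^G(r')/\sqrt{v_{r'}}$ is
\[
 R_{ij}\sqrt{\frac{t_r(1-t_{r'})}{t_{r'}(1-t_r)}}=R_{ij}e^{-(s_{r'}-s_r)/(2b)}.
\]
We may therefore take $U_j(s_r)=W_j^G(r)/\sqrt{v_r}$. A union bound gives
$\max_{j,r}U_j(s_r)^2=O_\Pp(\ell)$.

The standardized errors $Z_{ij}=\sum_vA_{jv}\xi_{iv}$ satisfy
$\E e^{tZ_{ij}}\le e^{Ct^2}$ for $|t|$ below a fixed constant, so
$\|Z_{ij}\|_{2\ell}\le C\ell$. The ratio $\widehat\sigma_j^2/\sigma_j^2-1$ is
the average of the centered variables $(Z_{i+1,j}-Z_{ij})^2/2-1$, whose $L^\ell$
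norms are at most $C\ell^2$. Applying \eqref{eq:moment} to odd and to even $i$
separately gives
$\max_j|\widehat\sigma_j^2/\sigma_j^2-1|=O_\Pp(\ell^{5/2}/\sqrt n)$.

On $\cJ_\gamma$ we have $v_r^{-2\gamma}\le2n/\lambda_n$. Combining the three
estimates yields
\[
 \max_{j\le p,\,r\in\cJ_\gamma}
 \Bigl|v_r^{-2\gamma}\frac{W_j(r)^2}{\widehat\sigma_j^2}
 -v_r^{1-2\gamma}U_j(s_r)^2\Bigr|
 =O_\Pp\Bigl(\frac{\ell^2}{\sqrt{\lambda_n}}+\frac{\ell^{7/2}}{\sqrt n}\Bigr)
 =o_\Pp(1).
\]
The sum of the $k$ largest entries is $k$-Lipschitz for the maximum norm, and
for the entries $U_j(s_r)^2$ it equals $kb+2S_k(s_r)$.
\end{proof}

\subsection{Proofs of the theorems}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:gumbel}]
The statistic $L^{G,\mathrm{ind}}_{k,\gamma}$ is a special case of
$L_{k,\gamma}$. By Lemma~\ref{lem:coupling}, it suffices to treat
\[
 L=\max_{r\in\cJ_\gamma}v_r^{1-2\gamma}\{kb+aS(s_r)\},\qquad
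 (a,S)=(2,S_k)\quad\text{or}\quad(a,S)=(a_p,\cS_k).
\]
In both cases $1\le2/a\le1+1/b$. Fix $z$ and write $d=d_{k,\gamma}$. By
Assumption~\ref{ass:dimension} and the definition of $d$,
\begin{equation}\label{eq:centering}
 T_n\to\infty,\qquad d\to\infty,\qquad d+\log(bT_n)=o(b),\qquad
 \frac{V_\gamma\,d^{k-1}e^{-d}}{2\{(k-1)!\}^2}\to1 .
\end{equation}
We must show that $\Pp\{4^{1-2\gamma}L\le kb+2(d+z)\}\to\exp(-e^{-z})$. Take
$I=[-bT_n/2,bT_n/2]$ and $\cG=\{s_r:r\in\cJ_{1/2}\}$. This grid contains the
endpoints of $I$, and its mesh is at most $2b/\lambda_n\to0$.

\emph{The case $\gamma=1/2$.} The event in question is that $S\le y$ on $\cG$,
for the constant boundary $y=(2/a)(d+z)=d+z+o(1)$. By \eqref{eq:centering}, this
boundary is admissible with limit $e^{-z}$, and
Proposition~\ref{prop:general} applies.

\emph{The case $\gamma=0$.} In both models, $\max_r\{kb+aS(s_r)\}$ is bounded
above by $O_\Pp(\ell)$. For $S_k$ this is in Lemma~\ref{lem:coupling}. For
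$\cS_k$ it follows from $\cS_k\le k\cS_1$, $\Pp\{\cS_1(s)>x\}\le e^{-x}$, and a
union bound. The splits outside $\cJ_{1/2}$ have $v_r\le\lambda_n/n$, so their
terms in $L$ are at most $o_\Pp(1)$. They can be discarded, because the
threshold diverges. Since $4v_r=\cosh^{-2}\{s_r/(2b)\}$, the remaining event is
that $S\le\widetilde y$ on $\cG$, where
\[
 \widetilde y(s)=\frac2a\Bigl\{d+z+\Bigl(\frac{kb}2+d+z\Bigr)\sinh^2\frac s{2b}\Bigr\}.
\]
For every $x$, the difference $\widetilde y(x\sqrt b)-d$ is at least
$z+kx^2/8$, and it converges to this value. Dominated convergence and
\eqref{eq:centering} give
\[
 \int_I\widetilde y^{\,k-1}e^{-\widetilde y}\dd s
 \sim\sqrt b\,d^{k-1}e^{-d-z}\int_\R e^{-kx^2/8}\dd x
 =V_0\,d^{k-1}e^{-d-z}\longrightarrow2\{(k-1)!\}^2e^{-z}.
\]
The boundary $\widetilde y$ is too steep near the ends of $I$, so we cap it at
$H=2\log(bT_n)=o(b)$. The constant boundary $H$ is admissible with limit zero,
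because $|I|H^{k-1}e^{-H}=H^{k-1}e^{-H/2}\to0$. Hence
$\Pp(\max_\cG S>H)\to0$ by Proposition~\ref{prop:general}, and we may replace
$\widetilde y$ by $y=\min(\widetilde y,H)$. This changes the integral above by
at most $|I|H^{k-1}e^{-H}$. Where $\widetilde y(s)\le H$, we have
$ks^2/(8b)\le H$. There $|s|/b\le\sqrt{8H/b}\to0$, and
$|\widetilde y'(s)|\le C\sinh(|s|/b)\to0$ uniformly. Thus $y$ is admissible with
limit $e^{-z}$, and Proposition~\ref{prop:general} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:null}]
By Theorem~\ref{thm:gumbel}, the same increasing affine map sends the three
statistics to variables with the same continuous limit law. P\'olya's theorem
makes the convergence of their distribution functions uniform, which proves the
first assertion.

For $k=1$ we have $d_{1,0}=\frac12\log(2\pi b)$ and $d_{1,1/2}=\log(bT_n/2)$. By
\eqref{eq:mills} and $b\sim2\log N$,
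\[
 \frac b2+d_{1,0}=\log(2p)+o(1),\qquad
 \frac b2+d_{1,1/2}=D(N)-\log N+o(1).
\]
The first relation gives $2L_{1,0}-\log(2p)\Rightarrow G$. The second shows that
$G_n=L_{1,1/2}/2-D(N)+\log N\Rightarrow G$. Now
$L_{1,1/2}=A(N)^2+2\{G_n+D(N)-2\log N\}$, and the term in braces is
$O_\Pp(\log\log N)$. Expanding the square root gives
\[
 A(N)\sqrt{L_{1,1/2}}-D(N)=G_n+O_\Pp\Bigl\{\frac{(\log\log N)^2}{\log N}\Bigr\}
 \Rightarrow G . \qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem[Aldous(1989)]{aldous1989}
Aldous, D. (1989). \emph{Probability Approximations via the Poisson Clumping
Heuristic}. Springer, New York.

\bibitem[Arratia et~al.(1989)]{arratia1989}
Arratia, R., Goldstein, L. and Gordon, L. (1989). Two moments suffice for
Poisson approximations: the Chen--Stein method. \emph{Ann. Probab.} 17, 9--25.

\bibitem[Berman(1964)]{berman1964}
Berman, S.~M. (1964). Limit theorems for the maximum term in stationary
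sequences. \emph{Ann. Math. Statist.} 35, 502--516.

\bibitem[Berman(1992)]{berman1992}
Berman, S.~M. (1992). \emph{Sojourns and Extremes of Stochastic Processes}.
Wadsworth \& Brooks/Cole, Pacific Grove.

\bibitem[Brown and Resnick(1977)]{brown1977}
Brown, B.~M. and Resnick, S.~I. (1977). Extreme values of independent stochastic
processes. \emph{J. Appl. Probab.} 14, 732--739.

\bibitem[Chen(1975)]{chen1975}
Chen, L.~H.~Y. (1975). Poisson approximation for dependent trials.
\emph{Ann. Probab.} 3, 534--545.

\bibitem[Darling and Erd\H{o}s(1956)]{darling1956}
Darling, D.~A. and Erd\H{o}s, P. (1956). A limit theorem for the maximum of
normalized sums of independent random variables. \emph{Duke Math. J.} 23,
143--155.

\bibitem[D\c{e}bicki et~al.(2014)]{debicki2014}
D\c{e}bicki, K., Hashorva, E., Ji, L. and Ling, C. (2014). Extremes of order
statistics of stationary processes. arXiv:1403.7354.

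\bibitem[D\c{e}bicki et~al.(2015)]{debicki2015}
D\c{e}bicki, K., Hashorva, E., Ji, L. and Ling, C. (2015). Comparison
inequalities for order statistics of Gaussian arrays. arXiv:1503.09094.

\bibitem[Dombry and Eyi-Minko(2011)]{dombry2011}
Dombry, C. and Eyi-Minko, F. (2011). Extremes of independent stochastic
processes: a point process approach. arXiv:1109.6209.

\bibitem[Horv\'ath and Hu\v{s}kov\'a(2012)]{horvath2012}
Horv\'ath, L. and Hu\v{s}kov\'a, M. (2012). Change-point detection in panel
data. \emph{J. Time Series Anal.} 33, 631--648.

\bibitem[Jirak(2015)]{jirak2015}
Jirak, M. (2015). Uniform change point tests in high dimension.
\emph{Ann. Statist.} 43, 2451--2483.

\bibitem[Koml\'os et~al.(1976)]{kmt1976}
Koml\'os, J., Major, P. and Tusn\'ady, G. (1976). An approximation of partial
sums of independent RV's, and the sample DF. II.
\emph{Z. Wahrsch. Verw. Gebiete} 34, 33--58.

\bibitem[Ma et~al.(2024)]{ma2024}
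Ma, H., Feng, L. and Wang, Z. (2024). Adaptive $L$-statistics for high
dimensional test problem. arXiv:2410.14308.

\bibitem[Pickands(1969)]{pickands1969}
Pickands, J., III (1969). Upcrossing probabilities for stationary Gaussian
processes. \emph{Trans. Amer. Math. Soc.} 145, 51--73.

\bibitem[Silverman and Brown(1978)]{silverman1978}
Silverman, B. and Brown, T. (1978). Short distances, flat triangles and Poisson
limits. \emph{J. Appl. Probab.} 15, 815--825.

\bibitem[Wang and Feng(2023)]{wangfeng2023}
Wang, G. and Feng, L. (2023). Computationally efficient and data-adaptive
changepoint inference in high dimension. \emph{J. R. Stat. Soc. Ser. B} 85,
936--958.

\bibitem[Yan et~al.(2026)]{yan2026}
Yan, G., Zhuang, D. and Feng, L. (2026). Analytically calibrated upper
$L$-statistics for high-dimensional mean change-point testing. arXiv:2611.04364.

\end{thebibliography}

\end{document}
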